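# How Many Features Does Learning the Transformer Kernel Save?

Claude

*Autonomous unpublished manuscript*

## Abstract

Kernel-learning Transformers draw their random features from a learnt spectral distribution. We ask how many features this saves when the queries and keys can be learnt as well, and answer the question for simultaneous recall of $n$ items. With positive features drawn independently from a mixture of $n^{\gamma}$ Gaussians, the optimal number is $n^{\gamma+2\sqrt{1-\gamma}+o(1)}$. A single Gaussian, or any mixture of subpolynomial size, therefore needs $n^{2+o(1)}$ features. An unrestricted distribution needs only $n\ln n+O(n)$, and its best success probability is exactly that of the coupon collector. With trigonometric features the optimum is $\Theta(n^2)$, however freely the distribution is learnt. The lower bounds hold in every dimension and for all queries and keys.

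## 1 Introduction

Linear attention replaces the softmax kernel by an inner product of feature maps (Katharopoulos et al., 2020; Choromanski et al., 2021). Pal Chowdhury et al. (2022) proposed to learn the distribution from which the frequencies of these maps are sampled. They combine Random Kitchen Sinks (RKS) and Positive Random Features (PRF) with several parameterisations, among them a Gaussian mixture (GMM) and a neural generator. In their long-sequence experiments, PRF tends to beat RKS, and the generator tends to beat the mixture.

It is not obvious that learning this distribution should add anything. A linear change of the frequencies can be absorbed by the query and key projections, which are already trained. The Gaussian kernel can also already single out any one of arbitrarily many keys. What a better distribution might reduce is the number of *samples* needed to do so. This cannot be read off the variance of a kernel estimate, since the kernel is itself free to change.

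We therefore fix the task and optimise over everything else. The task is to make the attention matrix close to the identity, which is how Schlag et al. (2021) and Rux et al. (2026) measure capacity. To our knowledge, the best previous lower bound with both the kernel and the keys free is the rank bound, which is linear in $n$.

**Contributions:** We determine the exponent of the number of features for Gaussian mixtures of every polynomial size (Theorem 1). We find the exact optimum over all spectral distributions for PRF (Theorem 2) and its order for RKS (Theorem 3). Together these give a nearly quadratic separation between learnt and Gaussian sampling, which only positive features enjoy. Finally, we show that reusing noise across mixture components, as Pal Chowdhury et al. do, provably changes the exponent (Theorem 4).

## 2 Recall with Learnt Kernels

### 2.1 Sampled Attention Heads

A *head* consists of a dimension $d$, a distribution $\psi$ on $\mathbb R^d$, queries $q_1,\dots,q_n$ and keys $k_1,\dots,k_n$. After these are fixed, frequencies $\omega_1,\dots,\omega_M$ are drawn independently from $\psi$. The two feature maps give

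$$
K^{\rm PRF}_{ij}=\frac1M\sum_{m} e^{\omega_m^Tq_i-\|q_i\|^2}\,e^{\omega_m^Tk_j-\|k_j\|^2},
\qquad
K^{\rm RKS}_{ij}=\frac1M\sum_m\cos\big(\omega_m^T(q_i-k_j)\big).
$$

The attention matrix is $A_{ij}=K_{ij}/\sum_l K_{il}$. Our PRF lower bounds are unaffected if $e^{-\|x\|^2}$ is replaced by another positive function of $x$. They thus cover the Performer with independent samples.

**Recall:** Fix $\theta\in(0,1)$ throughout. The head *recalls* on a given sample if

$$
K_{ii}\ne0\quad\text{and}\quad\sum_{j\ne i}|K_{ij}|\le\theta\,|K_{ii}|\qquad\text{for every } i .
$$

For PRF this says that $A_{ii}\ge 1/(1+\theta)$ for all $i$. For either map, it implies that $Av$ has the same signs as $v$ for every $v\in\{\pm1\}^n$. It is implied by $\|Av-v\|_\infty\le\theta$ for all such $v$.

**Feature cost:** For a class of heads, $M^*(n)$ is the least number of frequencies with which some head of the class recalls with probability at least $0.99$.

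| Map | Spectral distribution | $M^*(n)$ |
|---|---|---|
| PRF | one Gaussian | $n^{2+o(1)}$ |
| PRF | mixture of $n^\gamma$ Gaussians | $n^{\gamma+2\sqrt{1-\gamma}+o(1)}$ |
| PRF | unrestricted | $n\ln n+O(n)$ |
| RKS | Gaussian or unrestricted | $\Theta(n^2)$ |

*Table 1: Feature cost under independent sampling.*

### 2.2 Analysis

We begin with mixtures. Their weights, means and covariances are arbitrary, and covariances may be singular. Put

$$
\alpha(\gamma)=\gamma+2\sqrt{1-\gamma}=2-\big(1-\sqrt{1-\gamma}\big)^2 .
$$

**Theorem 1:** *Let $C=n^{\gamma+o(1)}$ with $\gamma\in[0,1]$, and consider PRF heads whose distribution is a mixture of at most $C$ Gaussians. Fix $\eta>0$. If $M\le n^{\alpha(\gamma)-\eta}$, the recall probability of every sequence of such heads tends to $0$. If $M\ge n^{\alpha(\gamma)+\eta}$, it tends to $1$ for some sequence. Hence $M^*(n)=n^{\alpha(\gamma)+o(1)}$.*

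The proof is in Appendix A. The following heuristic explains the exponent. Give each component $r=n/C$ orthogonal keys of length $a$, and $N=M/C$ samples. Suppressing the mean interference requires $e^{a^2}\ge r$. A diagonal entry then has size $Ne^{2a^2}$, while the largest of the $nrN$ off-diagonal summands has size $\exp(2a\sqrt{\ln(nrN)})$. These balance at $\ln N=2\sqrt{\ln r\,\ln n}$. The main work is to show that no other geometry, scale or spreading of items over components does better.

A generator can leave the Gaussian family, and this removes the obstruction.

**Theorem 2:** *For $n\ge2$ and every $M$, the supremum of the recall probability over all PRF heads equals the probability that $M$ uniform draws from $n$ coupons include every coupon. Hence $M^*(n)=n\ln n+O(n)$. The supremum is approached with $\psi$ uniform on a circle. For $n=2^d$ it is also approached by the generator $\omega=\tanh(\beta g)$, with $g\sim\mathcal N(0,I_d)$ and $\beta\to\infty$.*

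Trigonometric features have no such improvement.

**Theorem 3:** *For $n\ge18$, every RKS head that recalls with probability at least $0.99$ has $M\ge n^2/28800$. For large $n$, a standard Gaussian distribution attains this probability with $M=\lceil 2n^2/\theta^2\rceil$.*

Both theorems are proved in Appendix B.

The GMM sampler of Pal Chowdhury et al. uses each noise vector in every component. Their experiments take two components with a common covariance. We call a head a *shared-noise head* if its $M=CN$ frequencies are

$$
\omega_{c,m}=\mu_c+Sg_m\qquad(c\le C,\ m\le N),
$$

with independent standard Gaussian vectors $g_m$ and one matrix $S$.

**Theorem 4:** *For shared-noise PRF heads with $C=o(\ln n)$, we have $M^*(n)=n^{2+o(1)}$. With $C=n^{\gamma+o(1)}$ and $\gamma<1$, we have $M^*(n)\le n^{2-\gamma+o(1)}$.*

The proof is in Appendix C. Since $2-\gamma<\alpha(\gamma)$ for $0<\gamma<1$, shared noise beats every independently sampled mixture of the same size.

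## 3 Discussion

### 3.1 Which Distribution Should Be Learnt?

Adding independently sampled components helps slowly. With $\sqrt n$ components the exponent is still about $1.914$, and reaching $3/2$ takes about $n^{0.914}$ components. A single $\tanh$ layer in dimension $\log_2 n$ is already optimal. With $M$ features, a Gaussian head can thus hold $M^{1/2+o(1)}$ items, and a generator about $M/\ln M$. This is consistent with the advantage of Generative-PRF over GMM-PRF in the source experiments, although an asymptotic result about capacity does not establish its cause.

### 3.2 What Do the Bounds Not Cover?

The quadratic cost is the cost of getting *every* row right. Take $\psi=\mathcal N(0,I_n)$, $q_i=T^2e_i$ and $k_j=Te_j$, and let $T\to\infty$. Row $i$ is correct when the largest entry in column $i$ of the $M\times n$ frequency array is also largest in its row. This has probability $M/(M+n-1)$, so $O(n)$ features get most rows right.

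The results concern existence, and do not address training or numerical precision. Theorem 1 does not cover orthogonal sampling or importance-weighted features. Frequencies that are learnt and then frozen are also outside the model: $n$ equally spaced points on a circle suffice. For shared noise, we have not determined the exponent with many components or with unequal covariances.

## 4 Related Work

### 4.1 Capacity of Linear Attention

Schlag et al. (2021) observed that the feature dimension limits recall. Rux et al. (2026) formalised capacity as approximation of the identity and proved the rank bound. Ghriss and Chakraborty (2026) study deterministic feature maps through packing and signal-to-noise ratios. Our bounds measure the additional cost of sampling the features, which can be a factor $n^{1-o(1)}$.

### 4.2 Random Features

RKS is due to Rahimi and Recht (2007), and PRF to Choromanski et al. (2021). Later work reweights the features (Likhosherstov et al., 2022), couples the samples (Reid et al., 2024), or learns their covariance (Farzam et al., 2026). The closest lower bounds we know are those of Otsuka et al. (2026). They bound the mean squared error of unbiased estimates of the exponential kernel, including on inputs whose attention is nearly a permutation. Here the kernel is free, no unbiasedness is required, and the conclusion concerns normalised attention on a typical sample.

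The two regimes in our lower bound correspond to the two phases of the random energy model (Derrida, 1981). The proof also uses the standard sprinkling technique from random graphs and a correlation inequality of Hu (1997).

## 5 Conclusion

For simultaneous recall, learning the spectral distribution reduces the number of positive features from $n^{2+o(1)}$ to $n\ln n+O(n)$. Independently sampled Gaussian mixtures interpolate between the two exponents along the curve $\alpha(\gamma)$. For trigonometric features, learning saves at most a constant factor.

## References

- Choromanski et al. (2021). Rethinking attention with Performers. ICLR.
- Derrida (1981). Random-energy model: an exactly solvable model of disordered systems. *Phys. Rev. B* 24.
- Erdős and Rényi (1961). On a classical problem of probability theory. *Publ. Math. Inst. Hungar. Acad. Sci.* 6.
- Farzam, Mobahi, Miller and Sernau (2026). Data-aware random feature kernel for Transformers. arXiv:2603.04127.
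- Ghriss and Chakraborty (2026). Kernelized linear attention: breaking the capacity wall with symmetric cones. arXiv:2607.17419.
- Hu (1997). Itô–Wiener chaos expansion with exact residual and correlation, variance inequalities. *J. Theoret. Probab.* 10.
- Katharopoulos, Vyas, Pappas and Fleuret (2020). Transformers are RNNs. ICML.
- Likhosherstov et al. (2022). Chefs' random tables: non-trigonometric random features. NeurIPS.
- Otsuka, Chijiwa, Fujiki, Takeuchi and Motomura (2026). Can we linearize Transformers without training? arXiv:2612.18631.
- Pal Chowdhury, Solomou, Dubey and Sachan (2022). Learning the Transformer kernel. TMLR; arXiv:2110.08323.
- Rahimi and Recht (2007). Random features for large-scale kernel machines. NeurIPS.
- Reid, Markou, Choromanski, Turner and Weller (2024). Variance-reducing couplings for random features. arXiv:2405.16541.
- Rosenthal (1970). On the subspaces of $L^p$ ($p>2$) spanned by sequences of independent random variables. *Israel J. Math.* 8.
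- Rux, Hertrich and Neumayer (2026). Quasi linear kernel attention with infinite capacity. arXiv:2609.35349.
- Schlag, Irie and Schmidhuber (2021). Linear Transformers are secretly fast weight programmers. ICML.
- Szarek (1976). On the best constants in the Khinchin inequality. *Studia Math.* 58.

# Appendix

## A Detailed Proof of Theorem 1

### A.1 Definitions

Let $\ell=\ln n$ and $L=\ell^2$, and let $\bar\Phi$ be the standard normal tail. Write $a\lesssim b$ for $a\le n^{o(1)}b$, and $a\approx b$ if this holds in both directions. For $0\le x=O(\sqrt\ell)$ we have $\bar\Phi(x)\approx e^{-x^2/2}$, and this remains true when $x$ is shifted by $o(\sqrt\ell)$ on one side.

**Separation:** Given positive functions $F_1,\dots,F_n$ and a sample, put

$$
P_i(m)=\frac{F_i(\omega_m)}{\sum_{m'}F_i(\omega_{m'})},\qquad B_{ij}=\sum_m\sqrt{P_i(m)P_j(m)} .
$$

The sample is *$\theta$-separated* if $\sum_{i\ne j}B_{ij}x_ix_j\le\theta\|x\|^2$ for all $x\in[0,\infty)^n$. Taking $x=e_i+e_j$, then $x=\mathbf 1$, and then $x_i=\sqrt{P_i(m)}$ gives

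$$
B_{ij}\le\theta\ \ (i\ne j),\qquad
\sum_m\Big(\sum_i\sqrt{P_i(m)}\Big)^2\le2n,\qquad
\sum_iP_i(m)\le2. \tag{1}
$$

Summing the last inequality over $m$ shows that $M\ge n/2$.

**Admissible scales:** Given $z_1,\dots,z_n>0$, put

$$
f_i=F_i/z_i,\qquad h_i=\min(f_i,1),\qquad X=\sum_ih_i,\qquad Y=\Big(\sum_i\sqrt{h_i}\Big)^2 .
$$

Let $D$ be the set on which $f_i\ge L$ for at least two indices. The scales $z_i$ are *admissible* if, for one draw from $\psi$,

- (a) $\mathbb E h_i\le L/M$ for every $i$;
- (b) $\mathbb E\min(X,2)\ge n/(LM)$;
- (c) $\psi(D)\le L^3/M$;
- (d) $\mathbb E\min(Y,n)\le L^3n/M$.

### A.2 The Lower Bound

By Lemma S.1, recall implies separation for $F_i(\omega)=e^{\omega^T(q_i+k_i)}$. The first half of Theorem 1 therefore follows from the next statement.

**Proposition A:** *Let $\psi$ be a mixture of at most $n^{\gamma+o(1)}$ Gaussians, and let $F_i(\omega)=e^{\omega^Tu_i}$. If the sample is $\theta$-separated with probability bounded away from $0$ along a sequence of $n$, then $M\ge n^{\alpha(\gamma)-o(1)}$ along that sequence.*

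*Proof.* Since $M\ge n/2$, we may assume $\gamma<1$. We may also assume $M\le n^2$ and pass to subsequences. Lemma S.2 provides admissible scales.

Represent a draw as $(c,g)$, where $c$ is a component of weight $\pi_c$ and $g$ is standard Gaussian. Then

$$
f_i(c,g)=\exp(b_{ic}+\sigma_{ic}x_{ic}),
$$

where $\sigma_{ic}\ge0$ and $x_{ic}$ is the inner product of $g$ with a unit vector.

**Step 1: Disjoint regions carry the mass.** Let $W=\{Y>n\}$. By (d) and (b),

$$
\psi(W)\le L^3/M,\qquad \mathbb E[Y;W^c]\le L^3n/M,\qquad \mathbb E[X;W^c]\gtrsim n/M. \tag{2}
$$

Put $h^*=\max_ih_i$. Since $X\le\sqrt{h^*Y}$, Cauchy–Schwarz and (2) give $\mathbb Eh^*\gtrsim n/M$. Let $G_i$ be the set where $i$ is the first index attaining the maximum. These sets are disjoint, and $\sum_i\mathbb E[h_i;G_i]\gtrsim n/M$.

**Step 2: Pigeonholing.** Remove from $G_i$ the points where $h_i<n^{-2}$ or $|x_{ic}|>3\sqrt\ell$. This loses $O(n^{-2})$, which is negligible because $n/M\ge1/n$. Classify the remaining points by three parameters:

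- the integer $s$ with $x_{ic}\in[s,s+1)$;
- the power of two $\xi$ with $h_i\in[\xi,2\xi)$;
- the integer $\sigma=\lfloor\min(\sigma_{ic},\ell)\rfloor$.

Keep the class with the largest contribution. Let $E_{ic}$ be the set of $g$ for which $(c,g)$ lies in $G_i$ and in this class. Discard pairs $(i,c)$ with $\Pr(E_{ic})<n^{-3}$, again losing $O(n^{-2})$. Group the other pairs dyadically by $\Pr(E_{ic})$ and keep the best group. Then group the components dyadically by their number of remaining indices and keep the best group.

Each choice is among polylogarithmically many options. We obtain a set $\mathcal C$ of components with total weight $\Pi\le1$, and for each $c\in\mathcal C$ a set $I_c$ of exactly $R\le n$ indices. The events $E_{ic}$, $i\in I_c$, are disjoint and have probabilities in a common interval $[\nu,2\nu)$. Moreover,

$$
\Pi R\nu\xi\gtrsim n/M. \tag{3}
$$

By (a), $\pi_c\nu\xi\le L/M$ for each $c\in\mathcal C$. Summing over $c$ and using (3) gives

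$$
\lambda:=\ln R\ge(1-\gamma-o(1))\,\ell. \tag{4}
$$

Since $E_{ic}$ is nonempty, every retained pair satisfies

$$
f_i(c,g)\ge\xi\,e^{\sigma_{ic}(x_{ic}-s-1)}\qquad\text{for all } g. \tag{5}
$$

Here $\sigma_{ic}\ge\sigma$ always, and $\sigma_{ic}<\sigma+1$ when $\sigma=O(\sqrt\ell)$. Finally, summing (a) over $i$ and comparing with (3) shows that some retained pair satisfies

$$
\mathbb E_g\,h_i(c,g)\lesssim\nu\xi. \tag{6}
$$

**Step 3: Locating the mass.** By (5), (6) and disjointness, $\bar\Phi(s+1)\lesssim\nu\le1/R$. By (4), $s\ge c_0\sqrt\ell$ for some constant $c_0>0$. Also $\nu\le\bar\Phi(s)$, so

$$
\nu\approx e^{-s^2/2}. \tag{7}
$$

Suppose $\sigma<s$. Integrating (5) over $\{x_{ic}\ge\sigma\}$ gives

$$
\mathbb E_gh_i\gtrsim\xi\, e^{-\sigma(s-\sigma)-\sigma^2/2}=\xi\, e^{-s^2/2}\,e^{(s-\sigma)^2/2}.
$$

Comparing with (6) and (7), we conclude that in all cases

$$
\sigma\ge s-o(\sqrt\ell). \tag{8}
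$$

Define $y\ge0$ by $\xi=e^{-\sigma y}$. Since $\xi\ge n^{-2}/2$, we have $y=O(\sqrt\ell)$.

**Step 4: Collisions.** Put $t=s+1+y+(\ln L)/\sigma$. By (5), $x_{ic}\ge t$ implies $f_i\ge L$. Apply Lemma S.3 in each component of $\mathcal C$, with $T=\ell$. By (7), the quantity $\beta$ in that lemma satisfies $\beta\approx\bar\Phi(t)$. Hence $k=n^{o(1)}$, and $k\le R$ by (4). The error term is smaller than every power of $n$. Using (c), and then the square of (3) with $\Pi\le1$, we get

$$
\frac1M\gtrsim\psi(D)\gtrsim\Pi R^2e^{-(s+y)^2}\gtrsim\frac{n^2}{M^2}\,e^{2(\sigma-s)y-y^2}.
$$

By (8),

$$
M\gtrsim n^2e^{-y^2}. \tag{9}
$$

If $y=o(\sqrt\ell)$, we are done. Otherwise we may assume $y\ge c_1\sqrt\ell$ with $c_1>0$, and then $\sigma=\ln(1/\xi)/y=O(\sqrt\ell)$.

In this case (8) is tight. Indeed, suppose $\sigma>s$ and put $w=\min(y,\sigma-s)$. On $\{x_{ic}\ge s+1+w\}$, (5) gives $h_i\ge\xi e^{\sigma w}$. Therefore

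$$
\mathbb E_gh_i\gtrsim\xi\, e^{\sigma w-(s+w)^2/2}\ge\xi\, e^{-s^2/2}\,e^{w^2/2}.
$$

By (6) and (7), $w=o(\sqrt\ell)$. Thus $\sigma=s+o(\sqrt\ell)$ and $\nu\approx e^{-\sigma^2/2}$.

**Step 5: Interference.** For $c\in\mathcal C$, let $J(c,g)$ count the indices $i\in I_c$ with $x_{ic}\ge\sigma/2$. Put $J=0$ on the other components. Then $\mathbb EJ\approx\Pi Re^{-\sigma^2/8}$. By (2), (3) and $R\le n$,

$$
\mathbb E[J;W]\le R\,\psi(W)\lesssim R/M\lesssim\Pi Re^{-\sigma^2/2},
$$

which is smaller by a fixed power of $n$. Since $J$ is supported on a set of measure at most $\Pi$, Cauchy–Schwarz gives

$$
\mathbb E[J^2;W^c]\gtrsim\Pi R^2e^{-\sigma^2/4}.
$$

By (5), every counted index has $h_i\gtrsim\xi e^{-\sigma^2/2}$. Hence $Y\gtrsim J^2\xi e^{-\sigma^2/2}$. Now (2) and (3) give

$$
\Pi R^2\xi e^{-3\sigma^2/4}\lesssim n/M\lesssim\Pi R\,\xi e^{-\sigma^2/2}.
$$

It follows that $\sigma\ge2\sqrt\lambda-o(\sqrt\ell)$. Substituting this in (3),

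$$
M\gtrsim\frac nR\,e^{\sigma^2/2+\sigma y}\gtrsim n\,e^{\lambda+2y\sqrt\lambda}. \tag{10}
$$

**Step 6: Optimisation.** Use (9) if $y\le\sqrt\ell-\sqrt\lambda$, and (10) otherwise. Both give

$$
\ln M\ge2\ell-(\sqrt\ell-\sqrt\lambda)^2-o(\ell).
$$

The main term is increasing for $\lambda\le\ell$, so (4) completes the proof. ∎

### A.3 The Upper Bound

The case $\gamma=1$ follows from the others by using fewer components, since $\alpha$ is continuous. So let $\gamma<1$, and put

$$
\rho=\sqrt{1-\gamma},\qquad r=\lceil n/C\rceil=n^{\rho^2+o(1)},\qquad N=M/C\ge n^{2\rho+\eta-o(1)},\qquad a^2=\ln r+\sqrt\ell .
$$

Deleting items preserves recall, so it suffices to store the $Cr\le2n$ items $(c,j)\in[C]\times[r]$. Work in $\mathbb R^C\times\mathbb R^r$. Draw $\omega_m=(e_{c_m},g_m)$, with $c_m$ uniform and $g_m\sim\mathcal N(0,I_r)$. Give item $(c,j)$ the query and key $(Te_c,ae_j)$.

All these vectors have the same norm. As $T\to\infty$, a scalar multiple of $K$ converges to the block diagonal matrix whose $c$-th block has entries $\sum_{m:c_m=c}e^{a(g_{mj}+g_{mj'})}$. Let $Z$ be the diagonal entry in row $(c,j)$ of this limit, and $V$ the sum of the other entries. It suffices to show that, with probability tending to $1$, we have $V<\theta Z$ in every row. We can then choose $T$ large enough for each $n$.

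**Diagonal entries:** The number of $m$ with $c_m=c$ and $g_{mj}\ge2a$ is binomial. For large $n$, its mean is at least $Ne^{-2a^2}/(8a)\ge n^{\eta/2}$. Each such $m$ contributes at least $e^{4a^2}$ to $Z$. By Chernoff's bound, with probability tending to $1$, every row has

$$
Z\ge Z_0:=Ne^{2a^2}/(16a)\approx Nr^2 .
$$

**Off-diagonal entries:** Write $V=\sum_mU_m$, where

$$
U_m=\mathbf 1[c_m=c]\;e^{ag_{mj}}\sum_{j'\ne j}e^{ag_{mj'}} .
$$

Then $\mathbb EV\le Nre^{a^2}=Ne^{2a^2-\sqrt\ell}=o(Z_0)$.

We use the inequalities of Rosenthal (1970). For fixed $p\ge2$ and independent nonnegative $A_m$,

$$
\mathbb E\Big(\sum A_m\Big)^p\le c_p\Big[\Big(\sum\mathbb EA_m\Big)^p+\sum\mathbb EA_m^p\Big],
$$

$$
\mathbb E\Big|\sum(A_m-\mathbb EA_m)\Big|^p\le c_p\Big[\Big(\sum\mathbb EA_m^2\Big)^{p/2}+\sum\mathbb EA_m^p\Big].
$$

The first bounds the $p$-th moment of the sum over $j'$ by $n^{o(1)}(r^{3p/2}+r^{1+p^2/2})$. The second term dominates, because $(p-1)(p-2)\ge0$. Hence $M\,\mathbb EU_m^p\lesssim Nr^{1+p^2}$ for every fixed $p\ge2$. The second inequality now gives

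$$
\mathbb E|V-\mathbb EV|^p\lesssim(Nr^5)^{p/2}+Nr^{1+p^2}.
$$

By Markov's inequality and a union bound,

$$
\Pr(\text{some row has }V\ge\theta Z_0)\lesssim n\,(r/N)^{p/2}+n\,r^{(p-1)^2}N^{-(p-1)} .
$$

Take $p=1+1/\rho\ge2$. The two terms are at most $n^{-\rho(1-\rho)/2-\eta+o(1)}$ and $n^{-\eta/\rho+o(1)}$. Both tend to $0$, which completes the proof of Theorem 1. ∎

### A.4 Lemma S.1

**Statement.** *If a PRF head recalls on a given list of frequencies, that list is $\theta$-separated for $F_i(\omega)=e^{\omega^T(q_i+k_i)}$.*

**Proof.** Put $H_{ij}=K_{ij}/K_{ii}$. The norm factors cancel in the product $H_{ij}H_{ji}$, so Cauchy–Schwarz gives

$$
H_{ij}H_{ji}=\frac{\sum_me^{\omega_m^T(q_i+k_j)}\;\sum_me^{\omega_m^T(q_j+k_i)}}{\sum_mF_i(\omega_m)\;\sum_mF_j(\omega_m)}\ge B_{ij}^2 .
$$

Thus $B_{ij}x_ix_j\le\frac12(H_{ij}x_i^2+H_{ji}x_j^2)$. Sum over $i\ne j$ and use $\sum_{j\ne i}H_{ij}\le\theta$. ∎

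### A.5 Lemma S.2

**Statement.** *Fix $\delta>0$, and let $n$ be large in terms of $\theta$ and $\delta$. Let $\psi$ be any distribution and let the $F_i$ be any positive measurable functions. If $M$ independent draws are $\theta$-separated with probability at least $\delta$, then admissible scales exist.*

**Proof.** We know that $M\ge n/2$. Call the last $M_1=\lceil M/L^2\rceil$ draws *fresh* and the others *old*. Put $z_i=\sum_{m\text{ old}}F_i(\omega_m)$. We show that the sample is separated while one of (a)–(d) fails with probability only $o(1)$. Some realisation of the old draws then gives admissible scales.

*Property (a).* By continuity, choose $\underline z$ with $\mathbb E\min(F_i/\underline z,1)=L/M$. If (a) fails for $i$, then $z_i<\underline z$, and so

$$
\sum_{m\text{ old}}\min\big(F_i(\omega_m)/\underline z,\,1\big)<1 .
$$

The summands are independent and lie in $[0,1]$, and their total mean is at least $L/2$. By Chernoff's bound, (a) fails with probability at most $ne^{-L/16}=o(1)$.

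*Property (b).* Put $w_m=\sum_iP_i(m)$. On a separated sample, $w_m\le2$ and $\sum_mw_m=n$. Separation is invariant under permuting the draws, so we may regard the fresh indices as a uniformly random subset. Their total weight has mean $\tau=nM_1/M\ge n/L^2$ and variance at most $2\tau$. It is therefore at least $\tau/2$, except with probability $o(1)$.

For fresh $m$ we have $P_i(m)\le h_i(\omega_m)$, and hence $w_m\le\min(X(\omega_m),2)$ on a separated sample. Condition on old draws for which (b) fails. The sum of these upper bounds over fresh $m$ has mean at most $\tau/L$. It reaches $\tau/2$ with probability at most $2/L$.

*Properties (c) and (d).* Condition on old draws for which (a) holds. Say that $i$ is *spoiled at* a fresh index $m$ if $f_i$ sums to more than $1$ over the other fresh draws. This event is independent of $\omega_m$. It forces the corresponding sum of $h_i$ to be at least $1$, so its probability is at most $M_1L/M\le2/L$. If $i$ is not spoiled at $m$, then

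$$
P_i(m)\ge\frac{f_i(\omega_m)}{f_i(\omega_m)+2}\ge\frac{h_i(\omega_m)}3. \tag{11}
$$

We use the following observation twice. Let $\zeta$ take values in $[0,1]$, with $\mathbb E\zeta>L^3/M$, so that $\tau':=M_1\mathbb E\zeta\ge L$. Suppose that each fresh $m$ is declared *bad* with probability at most $4/L$, conditionally on $\omega_m$. By Chebyshev's inequality, the sum of $\zeta$ over fresh draws is at least $\tau'/2$, except with probability $4/L$. By Markov's inequality, the bad draws contribute at most $\tau'/4$, except with probability $16/L$. So, with probability at least $1-20/L$,

$$
\sum_{m\text{ fresh, not bad}}\zeta(\omega_m)\ge L/4. \tag{12}
$$

If (c) fails, take $\zeta=\mathbf 1_D$. Declare $m$ bad if $\omega_m\in D$ and one of the first two indices with $f_i(\omega_m)\ge L$ is spoiled at $m$. By (12), some draw in $D$ is not bad. By (11), its two indices satisfy $B_{ij}\ge L/(L+2)>\theta$, which violates (1).

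If (d) fails, take $\zeta=\min(Y/n,1)$. Declare $m$ bad if the spoiled indices contribute more than half of $\sum_i\sqrt{h_i(\omega_m)}$. By Markov's inequality, this has conditional probability at most $4/L$. For the other fresh $m$, (11) gives $(\sum_i\sqrt{P_i(m)})^2\ge Y(\omega_m)/12$. By (12), these terms sum to at least $nL/48>2n$, which again violates (1). ∎

### A.6 Lemma S.3

**Statement.** *Let $g$ be standard Gaussian, and let $x_i=v_i^Tg$ for unit vectors $v_1,\dots,v_R$. Let $0\le s\le t$. Suppose there are disjoint events $E_i\subseteq\{x_i\ge s\}$, each of probability at least $\nu>0$. Put*

$$
\beta=\nu\,\bar\Phi\big(\sqrt{(t+1)^2-s^2}\big),\qquad k=\big\lceil2\,\bar\Phi(t)^2/\beta^2\big\rceil+1 .
$$

*If $R\ge k$, then for every $T>0$,*

$$
T^2\Pr(x_i\ge t\text{ for at least two }i)\ \ge\ \frac{R^2\beta^2}{8k^2}-R\,\mathbb E[x_1^2;\,x_1>T].
$$

**Proof.** We use the inequality of Hu (1997): for convex Lipschitz functions $\phi$ and $\chi$ of $g$,

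$$
\mathbb E[\phi\chi]\ge\mathbb E\phi\;\mathbb E\chi+\langle\mathbb E\nabla\phi,\mathbb E\nabla\chi\rangle. \tag{13}
$$

For completeness, let $g'$ be an independent copy of $g$ and put $g_u=ug+\sqrt{1-u^2}\,g'$. For smooth functions, the second derivative of $u\mapsto\mathbb E[\phi(g)\chi(g_u)]$ is $\mathbb E\operatorname{tr}(\nabla^2\phi(g)\nabla^2\chi(g_u))\ge0$. The tangent line at $u=0$ gives (13), and mollification removes the smoothness assumption.

Choose $k$ disjoint groups of indices, each of size $b=\lfloor R/k\rfloor\ge R/(2k)$. For group $a$, let $\phi_a$ be the maximum of $(x_i-t)_+$ over the group. This function is convex and Lipschitz, and

$$
\|\mathbb E\nabla\phi_a\|\le\Pr(\phi_a>0)\le b\,\bar\Phi(t).
$$

Take $u=s/(t+1)$. If $g\in E_i$ and $v_i^Tg'\ge\sqrt{(t+1)^2-s^2}$, then $v_i^Tg_u\ge t+1$. These events are disjoint for different $i$, and $g_u$ is standard Gaussian. Hence $\mathbb E\phi_a\ge b\beta$.

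Since $\|\sum_a\mathbb E\nabla\phi_a\|^2\ge0$, there are two groups $a\ne a'$ with

$$
\langle\mathbb E\nabla\phi_a,\mathbb E\nabla\phi_{a'}\rangle\ge-\frac{b^2\bar\Phi(t)^2}{k-1}\ge-\frac{b^2\beta^2}2 .
$$

By (13), $\mathbb E[\phi_a\phi_{a'}]\ge b^2\beta^2/2\ge R^2\beta^2/(8k^2)$. The claim now follows from the pointwise bound

$$
\phi_a\phi_{a'}\le T^2\,\mathbf 1[x_i\ge t\text{ for at least two }i]+\sum_ix_i^2\,\mathbf 1[x_i>T].\qquad∎
$$

## B Unrestricted Spectral Distributions

### B.1 Proof of Theorem 2

Let $b(\omega)$ be the probability vector with $b_j(\omega)\propto e^{\omega^Tk_j-\|k_j\|^2}$. Every row of $A$ is a convex combination of $b(\omega_1),\dots,b(\omega_M)$. Recall gives $A_{ii}>1/2$, so the sample must meet each of the $n$ disjoint sets $\{b_i>1/2\}$. Enlarge these sets to a partition.

The probability of meeting every cell is largest when the cells have equal mass. To see this, condition on $k\ge1$ draws falling in the union of two cells, whose relative masses are $x$ and $1-x$. Both cells are met with probability $1-x^k-(1-x)^k$, which is largest at $x=1/2$. Repeated averaging of pairs of masses gives the coupon collector bound.

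Conversely, let $\psi$ be uniform on the unit circle. Take equally spaced unit vectors $v_i$ and put $q_i=k_i=Tv_i$. For $i\ne j$ we have $\|v_i+v_j\|\le2\cos(\pi/n)$. If some frequency makes an angle $\Delta<\pi/n$ with $v_i$, then

$$
K_{ij}/K_{ii}\le M\exp\big(2T(\cos(\pi/n)-\cos\Delta)\big)\to0\qquad(T\to\infty).
$$

These $n$ arcs are disjoint and have mass $1/n$ each, so the bound is approached.

For $n=2^d$, let the $v_i$ range over $\{\pm1\}^d$ and again put $q_i=k_i=Tv_i$. As $\beta\to\infty$, the frequencies $\tanh(\beta g_m)$ converge to independent uniform sign vectors. If every sign vector occurs, the limiting ratios $K_{ij}/K_{ii}$ are at most $Me^{-2T}$. It suffices to choose $T$ with $nMe^{-2T}<\theta$.

Finally, for fixed $x$, the coupon collector probability at $M=\lfloor n\ln n+xn\rfloor$ tends to $e^{-e^{-x}}$ (Erdős and Rényi, 1961). This gives $M^*(n)=n\ln n+O(n)$. ∎

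### B.2 Proof of Theorem 3

**Lower bound:** In this proof, $\|\cdot\|$ denotes the sum of the absolute entries of a matrix. Let $X_m$ have entries $\cos(\omega_m^Tq_i-\omega_m^Tk_j)$. Since $|\sin|$ is subadditive, any real numbers $a_i,b_j$ satisfy

$$
|\cos(a_i-b_i)|\le|\cos(a_i-b_j)|+|\cos(a_l-b_j)|+|\cos(a_l-b_i)| .
$$

Summing over $i,j,l$ gives $\sum_i|(X_m)_{ii}|\le\frac3n\|X_m\|$. Recall therefore implies

$$
0<\Big\|\sum_mX_m\Big\|\le\frac6n\sum_m\|X_m\|. \tag{14}
$$

We show that this much cancellation requires $M$ to be of order $n^2$. Take an independent second sample $X'_1,\dots,X'_M$, and put

$$
\Lambda=\sum_m\big(\|X_m\|+\|X'_m\|\big),\qquad
\Delta=\sum_m\|X_m-X'_m\|\le\Lambda,\qquad
H=\sum_m(X_m-X'_m).
$$

The event $\mathcal R$ that both samples recall has probability at least $0.98$. On this event, (14) gives $\Lambda>0$ and $\|H\|\le6\Lambda/n$.

First permute the second sample at random. This preserves the joint law, $\mathcal R$ and $\Lambda$. By the triangle inequality, the average of $\Delta$ over permutations is at least $\sum_m\|X_m\|-\|\sum_mX'_m\|$. The same bound holds with the two samples exchanged. On $\mathcal R$, the average is thus at least $\Lambda/2-3\Lambda/n\ge\Lambda/3$. Since $\Delta\le\Lambda$,

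$$
\Pr(\Delta\ge\Lambda/10>0)\ge0.98\cdot\frac{1/3-1/10}{9/10}>\frac14 .
$$

Next swap each pair $(X_m,X'_m)$ independently with probability $1/2$. This preserves the joint law, $\Lambda$ and $\Delta$, and it turns $H$ into a sum with independent random signs. Put

$$
Q=\sum_{i,j}\Big(\sum_m(X_m-X'_m)_{ij}^2\Big)^{1/2}\ge\Delta/\sqrt M .
$$

Averaging over the signs, Khintchine's inequality with its sharp constant (Szarek, 1976) gives $\mathbb E\|H\|\ge Q/\sqrt2$. Minkowski's inequality gives $\mathbb E\|H\|^2\le Q^2$. By the Paley–Zygmund inequality, $\|H\|\ge Q/(2\sqrt2)$ with conditional probability at least $1/8$.

Consequently $\|H\|\ge\Lambda/(20\sqrt{2M})$ with probability at least $1/32>0.02$. This event must meet $\mathcal R$. Hence $6/n\ge1/(20\sqrt{2M})$, that is, $M\ge n^2/28800$.

**Upper bound:** Take $\psi=\mathcal N(0,I_n)$ and $q_i=k_i=Te_i$, so that $K_{ii}=1$. As $T\to\infty$, the phases $T\omega_{mi}$ modulo $2\pi$ converge in total variation to independent uniform phases.

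In that limit, fix $i$ and signs $s_j$. Then $M\sum_{j\ne i}s_jK_{ij}$ is a sum of $M(n-1)$ independent centred variables in $[-1,1]$. Hoeffding's inequality and a union bound over rows and signs bound the failure probability by $n2^n\exp(-\theta^2M/(2n))$. This tends to $0$ when $M\ge2n^2/\theta^2$. ∎

## C Proof of Theorem 4

**Lower bound:** Put $u_i=q_i+k_i$. For a shared-noise head, the weights of Appendix A.1 factor as

$$
P_i(c,m)=w_i(c)\,P_i^0(m).
$$

Here $w_i(c)\propto e^{\mu_c^Tu_i}$ is a deterministic probability vector, and $P^0_i$ is built from the $N$ independent Gaussian frequencies $Sg_m$. Therefore $B_{ij}=\langle\sqrt{w_i},\sqrt{w_j}\rangle\,B^0_{ij}$.

Fix $\theta'\in(\theta,1)$. The unit sphere of $\mathbb R^C$ can be partitioned into $e^{O(C)}$ cells, within each of which all inner products are at least $\theta/\theta'$. If $C=o(\ln n)$, one cell contains $n^{1-o(1)}$ of the vectors $\sqrt{w_i}$.

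Lemma S.1 is deterministic, so it applies to the shared-noise frequencies. Whenever the head recalls, the sample $(Sg_m)_{m\le N}$ is thus $\theta'$-separated for the items in this cell. Proposition A with one component gives $N\ge n^{2-o(1)}$.

**Upper bound:** Use the queries and keys of Appendix A.3, with $r=\lceil n/C\rceil$ and frequencies $\omega_{c,m}=(e_c,g_m)$. As $T\to\infty$, the $C$ diagonal blocks are now identical, so they all succeed or fail together. Each block is the one-component construction for $r$ items. By Appendix A.3, it succeeds with probability tending to $1$ for some $N=r^{2+o(1)}$. Hence

$$
M=CN=n^{2-\gamma+o(1)}
$$

suffices. The case $\gamma=0$ supplies the matching upper bound for $C=o(\ln n)$. ∎
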